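\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\GM}{\textup{\textsf{GapMaj}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\boldf}{\bm{f}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bc}{\bm{c}}

\title{A short proof of the lower bound for non-adaptive junta testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Servedio, Tan, Waingarten
and Xie that non-adaptive $\eps$-testers for $k$-juntas need
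$\widetilde{\Omega}(k^{3/2}/\eps)$ queries. The proof covers their whole range of
parameters and loses fewer logarithmic factors. It is a single reduction from estimating
the size of a set. The hard functions are given by a one-line formula, and their distance
from juntas is bounded for every outcome of the random choices.
\end{abstract}

\section{Introduction}

Junta testing is a basic example of a property testing problem in which adaptivity saves a
polynomial number of queries. A function $f\colon\zo^n\to\zo$ is a \emph{$k$-junta} if it
depends on at most $k$ of its variables. Write $\dist(f,g)$ for the fraction of inputs on
which $f$ and $g$ differ, and call $f$ \emph{$\eps$-far} from $g$ if $\dist(f,g)\ge\eps$.
An \emph{$\eps$-tester for $k$-juntas} is a randomized algorithm with query access to $f$
that accepts $k$-juntas and rejects functions that are $\eps$-far from every $k$-junta, in
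each case with probability at least $5/6$. It is \emph{non-adaptive} if its coin tosses
alone determine its queries.

For adaptive testers, Blais~\cite{Bla09} showed that $O(k\log k+k/\eps)$ queries suffice.
For constant $\eps$ this is optimal by a result of Sa\u{g}lam~\cite{Sag18}, which sharpened
the $\Omega(k)$ bound of Chockler and Gutfreund~\cite{CG04}.

The first non-adaptive tester, due to Fischer et al.~\cite{FKRSS04}, makes
$\widetilde{O}(k^2)/\eps$ queries, and Blais~\cite{Bla08} reduced this to
$\widetilde{O}(k^{3/2})/\eps$. The lower bounds of \cite{Bla08,BGMW13,STW15} are nearly
linear in $k$. Chen, Servedio, Tan, Waingarten and Xie~\cite{CSTWX17} closed the polynomial
gap by proving that $\widetilde{\Omega}(k^{3/2}/\eps)$ queries are necessary. Theirs is the
only earlier proof of this bound that we know of.

\subsection{Our results}

We give a simpler proof of the main theorem of \cite{CSTWX17}, in the following form.

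\begin{theorem}\label{thm:intro}
Let $\alpha\in(1/2,1)$ be a constant, let $1\le k\le\alpha n$, and let
$2^{-n}\le\eps\le1/4$. Every non-adaptive $\eps$-tester for $k$-juntas on $n$ variables has
query complexity
\[
\Omega\left(\frac{k^{3/2}}{\eps\,\log^{5/2}(k/\eps)}\right)=\widetilde{\Omega}(k^{3/2}/\eps).
\]
\end{theorem}

As in \cite{CSTWX17}, $\widetilde{\Omega}$ hides powers of $\log(k/\eps)$. (Some loss in
terms of $1/\eps$ is unavoidable, since $1/\eps$ queries read the whole function when
$\eps=2^{-n}$.) The arXiv version of \cite{CSTWX17} assumes $\eps\le1/6$, and its argument
loses a factor of $\log^3k\cdot\log^3(k/\eps)$.

The body of the paper proves the following statement.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $0<\eps\le1/4$, and let $m\ge36$ be an even integer with
$m\log(k/\eps)\le k$ and $k+m/2\le n$. If a non-adaptive $\eps$-tester for $k$-juntas on
$n$ variables makes at most $q$ queries, then $q\log q\ge m^{3/2}/(1152\,\eps)$.
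\end{theorem}

Theorem~\ref{thm:intro} follows by taking $m=\Theta(k/\log(k/\eps))$; see
Appendix~\ref{app}.

\subsection{High-level overview of our approach}

To decide whether a hidden set $A\subseteq[m]$ has size at most $m/2$ or at least
$m/2+\sqrt m$, one must ask about $\Omega(m)$ elements. We encode $A$ in a function as
follows. Take $m$ disjoint blocks of about $\log(\sqrt m/\eps)$ variables each, and let
$T_i$ be the AND of the variables of block $i$ with random negations. Choose one
\emph{secret} variable at random from each block. Apart from one special variable $x_s$,
all other variables in use form the \emph{address} set $M$. The function is
\[
(\text{a random function of }x_{|M})\ \oplus\ x_s\cdot(\text{the parity of }x_{|M})
\ \oplus\ \bigoplus_{i\in A}T_i(x).
\]

The middle summand forces any nearby junta to use all of $M\cup\{s\}$, which leaves it room
for $m/2$ secret variables. If $A$ is large, the junta must therefore drop $\sqrt m$
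relevant secret variables. Each has influence about $\eps/\sqrt m$, and together they cause
error at least $\eps$.

The first summand ensures that a tester learns about $A$ only by comparing queries with the
same address. Such queries differ only in secret variables, and a non-adaptive tester can
guess only about $\log q$ of these at once. Flipping the secret variable of block $i$
changes $T_i$ with probability about $\eps/\sqrt m$. So $q$ queries can be answered after
asking about roughly $(\eps/\sqrt m)\,q\log q$ elements, and this number must be
$\Omega(m)$.

Several ideas here come from \cite{CSTWX17}: a hidden address set that separates distant
queries, variables of influence about $\eps/\sqrt m$, and a gap of about $\sqrt m$ in the
number of such variables. In that paper each address has its own random function on its own
random subset of variables. Distance from juntas is then proved by Chernoff and Hoeffding
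bounds and a union bound over sets of variables. Indistinguishability is proved through two
problems with noisy oracles (\textsf{SSSQ} and \textsf{SSEQ}), a dyadic bucketing of the
queries, and a cited estimate of Roos for binomial distributions. We need none of these
steps, for two reasons. First, the ANDs and the middle summand make the distance bound a
direct calculation that holds for every outcome. Second, our reduction draws all the
randomness itself, so it knows in advance which elements matter and simply asks about them.

Other ingredients also have precedents. Levi and Waingarten~\cite{LW19} combine the
addressing of \cite{CSTWX17} with randomly negated parities in their lower bound for
tolerant testing. Addressing functions are used to embed counting problems in quantum junta
testing in \cite{AS07,ABRW16}, and \cite{BGY26} uses a variant with parities in which the
address bits are forced to be relevant. An XOR of disjoint ANDs is the generalized inner
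product of \cite{BNS92}. The lower bound for estimating $|A|$ is classical (see, e.g.,
\cite{CEG95}), and we include the standard Hellinger distance proof.

\subsection{Organization and notation}

Section~\ref{sec:dist} constructs the hard functions. Section~\ref{sec:gm} states the lower
bound for estimating $|A|$, Section~\ref{sec:red} derives Theorem~\ref{thm:main} from it,
and Section~\ref{sec:lb} proves it.

Logarithms are in base $2$, and boldface marks random objects. The restriction of a string
$x$ to a set $S$ of coordinates is $x_{|S}$, and $x^{(\ell)}$ is $x$ with bit $\ell$
flipped.

\section{The distributions $\calD_A$}\label{sec:dist}

Fix $n,k,\eps,m$ as in Theorem~\ref{thm:main}. Call a set $A\subseteq[m]$ \emph{small} if
$|A|\le m/2$ and \emph{large} if $|A|\ge m/2+\sqrt m$. Let $L$ be the integer for which
$\theta:=2^{1-L}$ satisfies
\begin{equation}\label{eq:theta}
4\eps/\sqrt m\ \le\ \theta\ <\ 8\eps/\sqrt m .
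\end{equation}
Since $\theta<1$ we have $L\ge2$. Since $2^L\le\sqrt m/(2\eps)\le k/\eps$ we have
$mL\le k$, so we may fix disjoint \emph{blocks} $B_1,\dots,B_m\subseteq[k]$ of size $L$.
Let $s=k+m/2\le n$. This coordinate lies in no block.

For $A\subseteq[m]$, a function $\boldf\sim\calD_A$ is drawn as follows, with all choices
uniform and independent.
\begin{enumerate}
\item For each $i\in[m]$ draw a secret coordinate $\bj_i\in B_i$. Let
$\bM=[s-1]\setminus\{\bj_1,\dots,\bj_m\}$. We call $x_{|\bM}$ the \emph{address} of $x$,
and write $\chi_{\bM}(x)=\bigoplus_{\ell\in\bM}x_\ell$.
\item For each $i\in[m]$ draw $\bc_i\in\zo^{B_i}$. Let $\bT_i(x)=1$ if $x_{|B_i}=\bc_i$,
and $\bT_i(x)=0$ otherwise.
\item Draw a function $\bh\colon\zo^{\bM}\to\zo$, and define $\boldf\colon\zo^n\to\zo$ by
\begin{equation}\label{eq:f}
\boldf(x)=\bh(x_{|\bM})\ \oplus\ x_s\,\chi_{\bM}(x)\ \oplus\ \bigoplus_{i\in A}\bT_i(x).
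\end{equation}
\end{enumerate}
The set $\bM$ is nonempty because $L\ge2$, and $|\bM\cup\{s\}|=s-m=k-m/2$.

\subsection{Small sets give $k$-juntas}

\begin{lemma}\label{lem:yes}
If $A$ is small, then every $f$ in the support of $\calD_A$ is a $k$-junta.
\end{lemma}

\begin{proof}
As $B_i\subseteq M\cup\{j_i\}$, formula \eqref{eq:f} involves only the coordinates in
$M\cup\{s\}\cup\{j_i:i\in A\}$. There are $k-m/2+|A|\le k$ of them.
\end{proof}

\subsection{Large sets give functions that are $\eps$-far from $k$-juntas}

\begin{lemma}\label{lem:no}
If $A$ is large, then every $f$ in the support of $\calD_A$ is $\eps$-far from every
$k$-junta.
\end{lemma}

\begin{proof}
Let $g$ be a $k$-junta. Suppose first that $g$ does not depend on some
$\ell\in M\cup\{s\}$. The function $f(x)\oplus f(x^{(\ell)})$ equals $\chi_M(x)$ if
$\ell=s$. If $\ell\in M$, it is the XOR of $x_s$ with a function not involving $x_s$.
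In both cases $f(x)\ne f(x^{(\ell)})$ for exactly half of all $x$. For each such $x$, the
junta $g$ differs from $f$ at $x$ or at $x^{(\ell)}$. Hence $\dist(f,g)\ge1/4\ge\eps$.

Otherwise $g$ depends on all of $M\cup\{s\}$, and so on at most $m/2$ further coordinates.
Then
\[
I=\{i\in A:\ g\text{ does not depend on coordinate }j_i\}
\]
has size at least $\sqrt m$. Assign uniformly random values to all coordinates outside
$\{j_i:i\in I\}$. This makes $g$ constant, and does the same to every summand of
\eqref{eq:f} except the $T_i$ with $i\in I$. Each of these $T_i$ independently becomes a
literal in $x_{j_i}$ with probability $2^{1-L}=\theta$, and becomes $0$ otherwise. By
\eqref{eq:theta}, at least one literal appears with probability
\[
1-(1-\theta)^{|I|}\ \ge\ 1-e^{-4\eps}\ \ge\ \frac{4\eps}{1+4\eps}\ \ge\ 2\eps .
\]
In that event $f$ becomes a nonempty parity or its negation, so it differs from the
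constant $g$ on half of the remaining inputs. Hence $\dist(f,g)\ge\eps$.
\end{proof}

\section{The Gap-Majority (GapMaj) problem}\label{sec:gm}

The input to \GM\ is a hidden set $A\subseteq[m]$. A non-adaptive algorithm uses its coins
to choose a set $\bU\subseteq[m]$, receives $A\cap\bU$, and accepts or rejects. It
\emph{solves} \GM\ if it accepts each small set and rejects each large set with probability
at least $5/6$. Its \emph{cost} is $\E|\bU|$. The following standard fact is proved in
Section~\ref{sec:lb}.

\begin{lemma}\label{lem:gm}
For $m\ge36$, every non-adaptive algorithm that solves \GM\ has cost at least $m/144$.
\end{lemma}

\section{Reducing from GapMaj to junta testing}\label{sec:red}

Take a non-adaptive $\eps$-tester for $k$-juntas that makes at most $q$ queries. We obtain
the following algorithm for \GM.
\begin{enumerate}
\item Toss the tester's coins to get its query set $X$. Independently draw the $\bj_i$ and
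$\bc_i$ as in Section~\ref{sec:dist}, together with a uniformly random function
$\bh'\colon\zo^{\bM}\to\zo$.
\item For $x\in X$, let $x^*$ be the lexicographically first string in $X$ with the same
address as $x$. Ask for $A\cap\bU$, where
\[
\bU=\{i\in[m]:\ \bT_i(x)\ne\bT_i(x^*)\text{ for some }x\in X\}.
\]
\item Answer each query $x\in X$ with the bit
\begin{equation}\label{eq:sim}
\bh'(x_{|\bM})\ \oplus\ x_s\,\chi_{\bM}(x)\ \oplus
\bigoplus_{i\in A\cap\bU}\big(\bT_i(x)\oplus\bT_i(x^*)\big),
\end{equation}
and output the tester's decision.
\end{enumerate}

\begin{claim}\label{cl:correct}
The algorithm solves \GM.
\end{claim}

\begin{proof}
Fix $A$, the tester's coins, and all $j_i$ and $c_i$. By the definition of $U$, the last
XOR in \eqref{eq:sim} is unchanged if it is taken over all $i\in A$. Define $\bh$ by
\[
\bh(x_{|M})=\bh'(x_{|M})\oplus\bigoplus_{i\in A}T_i(x^*)\qquad\text{for }x\in X,
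\]
and let $\bh$ agree with $\bh'$ at all other addresses. This is well defined because $x^*$
depends only on the address of $x$. As $\bh$ is the XOR of $\bh'$ with a fixed function, it
is uniformly random. With this $\bh$, the bits \eqref{eq:sim} and \eqref{eq:f} agree for
all $x\in X$. So the tester behaves exactly as it does on $\boldf\sim\calD_A$, and the claim
follows from Lemmas~\ref{lem:yes} and~\ref{lem:no}.
\end{proof}

\begin{claim}\label{cl:cost}
The algorithm has cost at most $\theta\,q\log q$.
\end{claim}

\begin{proof}
Fix $X$. Because the tester is non-adaptive, the $\bj_i$ and $\bc_i$ remain uniform and
independent. Let $d(x,y)$ be the number of blocks on which $x$ and $y$ differ. If $x$ and
$y$ have the same address, then in each such block $B_i$ they differ in exactly one
coordinate, and that coordinate is $\bj_i$. Therefore
$\Pr[x_{|\bM}=y_{|\bM}]\le L^{-d(x,y)}\le2^{-d(x,y)}$. For each $x\in X$ it follows that
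\[
\E\big[2^{d(x,x^*)}\big]\ \le\ \sum_{y\in X}2^{d(x,y)}\,\Pr[x_{|\bM}=y_{|\bM}]\ \le\ q,
\]
and so $\E[d(x,x^*)]\le\log q$ by Jensen's inequality.

Now condition on the $\bj_i$, which determine $x^*$. If $x$ and $x^*$ agree on $B_i$, then
$\bT_i(x)=\bT_i(x^*)$. If they do not, then $\bT_i(x)\ne\bT_i(x^*)$ exactly when $\bc_i$ is
one of their two restrictions to $B_i$, which has probability $2\cdot2^{-L}=\theta$.
Summing over blocks and queries gives
\[
\E|\bU|\ \le\ \sum_{x\in X}\theta\,\E[d(x,x^*)]\ \le\ \theta\,q\log q.\qedhere
\]
\end{proof}

The two claims and Lemma~\ref{lem:gm} give $\theta\,q\log q\ge m/144$. Since
$\theta<8\eps/\sqrt m$, this proves Theorem~\ref{thm:main}.

\section{A lower bound on the non-adaptive query complexity of GapMaj}\label{sec:lb}

\begin{proof}[Proof of Lemma~\ref{lem:gm}]
Let $\gamma=3/\sqrt m\le1/2$. Form $\bA^-$ and $\bA^+$ by including each element of $[m]$
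independently with probability $1/2-\gamma$ and $1/2+\gamma$, respectively. Their sizes
have means $m/2-3\sqrt m$ and $m/2+3\sqrt m$, and variance at most $m/4$. By Chebyshev's
inequality, $\bA^-$ fails to be small with probability at most $1/36$, and $\bA^+$ fails to
be large with probability at most $1/16$. So the acceptance probabilities on $\bA^-$ and
$\bA^+$ differ by at least $2/3-1/36-1/16>1/2$.

Fix the algorithm's coins, and with them the set $U$. Let $P$ and $Q$ be the distributions
of $\bA^-\cap U$ and $\bA^+\cap U$. By independence,
$\rho:=\sum_{S\subseteq U}\sqrt{P(S)Q(S)}=(1-4\gamma^2)^{|U|/2}$. By the Cauchy--Schwarz and
Bernoulli inequalities, the total variation distance between $P$ and $Q$ is
\begin{align*}
\frac12\sum_{S\subseteq U}\big|\sqrt{P(S)}-\sqrt{Q(S)}\big|\,\big(\sqrt{P(S)}+\sqrt{Q(S)}\big)
&\le\frac12\sqrt{(2-2\rho)(2+2\rho)}\\
&=\sqrt{1-(1-4\gamma^2)^{|U|}}\ \le\ 2\gamma\sqrt{|U|}.
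\end{align*}
Averaging over the coins gives $1/2\le2\gamma\,\E\sqrt{|\bU|}\le2\gamma\sqrt{\E|\bU|}$.
Hence $\E|\bU|\ge1/(16\gamma^2)=m/144$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:intro} from Theorem~\ref{thm:main}}\label{app}

When $k=O(\log(k/\eps))$ we use the familiar $\Omega(1/\eps)$ bound, as \cite{CSTWX17} also
does (see \cite{Fis24} for a general version).

\begin{claim}\label{cl:eps}
If $k<n$ and $2^{-n}\le\eps\le1/4$, then every non-adaptive $\eps$-tester for $k$-juntas
has query complexity $q\ge1/(3\eps)$.
\end{claim}

Put $\lambda=\log(k/\eps)\ge2$ and $u=(1-\alpha)k/\lambda$. Theorem~\ref{thm:intro} asserts
that $q=\Omega(u^{3/2}/(\eps\lambda))$. This follows from Claim~\ref{cl:eps} if $u<18$, and
it is immediate if $q>(k/\eps)^2$. So assume that $u\ge18$ and $\log q\le2\lambda$, and let
$m=2\lfloor u\rfloor\ge\max\{36,u\}$. Then
\[
m\lambda\le2(1-\alpha)k\le k\qquad\text{and}\qquad k+m/2\le\alpha n+(1-\alpha)n=n.
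\]
Theorem~\ref{thm:main} therefore applies, and it gives $q\ge u^{3/2}/(2304\,\eps\lambda)$.
\qed

\subsection{Proof of Claim~\ref{cl:eps}}

Let $r=\lfloor\log(1/\eps)\rfloor\in[n]$, so that $\eps\le2^{-r}<2\eps$. For $y\in\zo^r$,
let $f_y$ be the indicator function of the $2^{n-r}$ solutions of
\[
(x_1,\ \dots,\ x_{r-1},\ x_r\oplus\cdots\oplus x_n)=y.
\]
Flipping any bit of a solution gives a non-solution. A $k$-junta ignores some coordinate
$\ell$, so it differs from $f_y$ on one point of each of the disjoint pairs
$\{x,x^{(\ell)}\}$ with $f_y(x)=1$. Thus $f_y$ is $\eps$-far from every $k$-junta, while the
all-$0$ function is a $k$-junta. For a uniformly random $y$, the tester queries a solution
with probability at most $q\,2^{-r}\le2\eps q$, and otherwise it behaves as on the all-$0$
function. Hence $2\eps q\ge5/6-1/6$. \qed

\end{document}
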